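# Critical Condition Numbers for Graph-enhanced Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

Structure-aware Embedding Evolution (SEvo) multiplies every embedding update by a positive definite graph filter. Its convergence guarantee covers gradient descent, but in practice the filter is applied after Adam has rescaled the coordinates. We ask how ill-conditioned a strongly convex loss may be before this combination fails, under noise for which Adam alone always converges. With exact gradients, every condition number is safe if and only if the filter is diagonally dominant. With steady noise, the critical condition number is finite on every graph, and we give a dimension-free lower bound that is asymptotically exact on complete graphs. When the noise level drifts, the critical condition number on any fixed graph is $1+\Theta(1/\log d)$, where $d$ is the embedding size. Under the recommended hyperparameters, a softmax model with three items already makes the loss rise at every step. Filtering the gradient as well as the update restores convergence.

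## 1 Introduction

A recommender system stores one vector per item, and related items should receive similar vectors. Xu, Wang, Wang and Zhang [1] obtain this effect inside the optimizer. Their method, SEvo, replaces an update $u$ by $Pu$, where $P$ is a polynomial in the normalized adjacency matrix of an item graph. They choose $P$ to be *direction-aware*, meaning that $\langle u,Pu\rangle>0$ for $u\ne0$, and deduce convergence for gradient descent.

Their best empirical results, however, take $u$ from AdamW [2, 3]. Such an update may already form a large angle with the gradient, and the filter turns it a second time. Two acute angles can add up to an obtuse one, so direction-awareness no longer guarantees descent.

In this work, we study when this destroys convergence. The answer depends on the graph, on the conditioning of the loss, and on whether the noise level changes during training.

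Our contributions are the following. **1)** For exact gradients, we characterize the filters that are safe at every condition number. **2)** For steady noise, we prove an explicit guarantee that is sharp on large complete graphs. **3)** For drifting noise, we prove bounds of matching logarithmic order. The proof also gives a sharp-order criterion for coordinate relaxation in arbitrary order. **4)** We exhibit a three-item failure under the default settings of [1], and show that a simple modification converges in all three noise regimes.

## 2 Convergence of SEvo-enhanced Adam

We first fix the setting and then treat the three regimes in turn. All proofs are in Appendix A.

### 2.1 Preliminaries

**The filter.** Let $\tilde A$ be the symmetrically normalized adjacency matrix of an undirected graph on $n$ nodes, with nonnegative weights, no loops and no isolated nodes. For $\beta\in(0,1)$ and $L\ge1$, the filter of [1] is

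$$P=\sum_{l=0}^Lc_l\tilde A^l,\qquad c_l=\frac{(1-\beta)\beta^l}{1-\beta^{L+1}}.$$

It is symmetric, entrywise nonnegative and not diagonal. Its largest eigenvalue is $1$. Summing the geometric series shows that its smallest eigenvalue $p$ is at least $(1-\beta)/(1+\beta)$.

We view an $n\times d$ embedding table as a vector in $\mathbb R^N$, $N=nd$, and let $P$ act on each column. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm.

**The optimizer.** Fix $\beta_1\ge0$, $\beta_1^2<\beta_2<1$ and $\epsilon>0$. Starting from $m_0=v_0=0$, with entrywise operations,

$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,$$

$$u_t=\hat m_t/\sqrt{\hat v_t+\epsilon},\qquad x_t=x_{t-1}-\eta_tPu_t-\eta_t\lambda x_{t-1},\tag{1}$$

where $\hat m_t=m_t/(1-\beta_1^t)$ and $\hat v_t=v_t/(1-\beta_2^t)$. We omit the moment correction of [1], which acts only when a node's gradient is exactly zero. Except in Proposition 3, the weight decay $\lambda$ is $0$, and the steps are deterministic, positive and nonincreasing, with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$.

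**Losses and noise.** A loss $f$ has *condition number at most $\kappa$* if its Hessian is Lipschitz and $\mu I\preceq\nabla^2f\preceq\kappa\mu I$ for some $\mu>0$. The optimizer observes

$$g_t=\nabla f(x_{t-1})+\Sigma_t\omega_t,$$

where the $\omega_t$ are bounded i.i.d. vectors and $-\omega_t$ has the same law as $\omega_t$. There are three regimes.

- *Exact:* $\Sigma_t=0$.
- *Steady:* $\Sigma_t$ is a fixed matrix.
- *Drifting:* $\Sigma_t$ may depend on the past, and both $\sup_t\|\Sigma_t\|$ and $\sum_t\eta_t\|\Sigma_t-\Sigma_{t-1}\|$ are bounded by deterministic constants.

The last regime includes every bounded Lipschitz function $\Sigma_t=\Sigma(x_{t-1})$.

**Definition 1 (Critical condition number).** A number $\kappa$ is *safe* in a regime if (1) converges almost surely to the minimizer for every loss of condition number at most $\kappa$, every initial point, every step schedule and every noise of that regime. The suprema of the safe numbers are denoted by $\kappa_{\rm exact}\ge\kappa_{\rm steady}\ge\kappa_{\rm drift}$. We write $\rho=(\kappa-1)/(\kappa+1)$, with the same subscripts.

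### 2.2 Exact Gradients

Call $P$ *diagonally dominant* if $P_{ii}\ge\sum_{j\ne i}P_{ij}$ for all $i$.

**Theorem 1.** *We have $\kappa_{\rm exact}=\infty$ if and only if $P$ is diagonally dominant. If it is not, there is a strongly convex quadratic on which, for every step schedule, some initial point gives $f(x_t)\to\infty$.*

On regular graphs the rows of $P$ sum to one, so $\beta\le1/2$ ensures dominance. No $\beta>0$ ensures it on all graphs, because the hub of a star with $k$ leaves has off-diagonal row sum at least $c_1\sqrt k$.

### 2.3 Steady Noise

Noise gives different coordinates different effective step sizes. Diagonal dominance is then no longer enough.

**Theorem 2.** *On every graph and for every $d$,*

$$\Big(\frac{1+\sqrt p}{1-\sqrt p}\Big)^2\le\kappa_{\rm steady}<\infty .$$

*In particular, $\kappa$ is safe under steady noise whenever $\beta^2+\rho^2<1$. On complete graphs, $\kappa_{\rm steady}$ and its lower bound both tend to $\big((1+\sqrt{c_0})/(1-\sqrt{c_0})\big)^2$ as $n\to\infty$.*

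### 2.4 Drifting Noise

Theorem 2 holds for every fixed noise level. One might therefore expect it to survive when the level changes only rarely. Our main result shows that the safe range instead shrinks to $\kappa=1$ as $d$ grows, and determines the rate. Put

$$\tau_i=\frac1{P_{ii}}\Big(\sum_{j\ne i}P_{ij}^2\Big)^{1/2}>0.$$

**Theorem 3.**

*(a) There is a finite $\Gamma$, depending only on the $n\times n$ filter, such that*

$$\rho_{\rm drift}\ge\frac1{34\,\Gamma\log_2(8nd)}.$$

*If $c_0>1/2$, in particular if $\beta\le1/2$, one can take $\Gamma=1/(2c_0-1)$ on every graph.*

*(b) Suppose that $k$ nodes have pairwise hop distances greater than $2L$, that each has $\tau_i\ge\tau>0$, and that $kd\ge3$. Then*

$$\rho_{\rm drift}\le\frac{\pi}{2\tau\ln(kd/2)}.$$

*For every $\rho<1$ above this bound, failure occurs on a quadratic. For each schedule $\eta_t=\eta t^{-\alpha}$ with $1/2<\alpha\le1$, a deterministic sequence $\Sigma_t$ makes the probability of convergence to the minimizer zero from every initial point.*

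**Corollary 1.** *For every fixed graph, $\beta$ and $L$,*

$$\kappa_{\rm drift}=1+\Theta(1/\log d)\qquad(d\to\infty).$$

*For fixed $\beta\le1/2$ and $L$, we have $\kappa_{\rm drift}=1+\Theta(1/\log(nd))$ as $nd\to\infty$, uniformly over unweighted graphs of bounded degree.*

The first claim takes $k=1$. For maximum degree $\Delta$, the second takes $\tau=c_1/\Delta$ and greedily selects $k\ge n/(\Delta+1)^{2L}$ nodes.

**Remark 1.** Let $G:\mathbb R^N\to\mathbb R^N$ be $q$-Lipschitz in the Euclidean norm, with $N\ge3$. Consider

$$z_t=z_{t-1}+\Lambda_t(G(z_{t-1})-z_{t-1})$$

for arbitrary diagonal $0\preceq\Lambda_t\preceq I$. The same proof shows that the iterates always converge if $q<1/(34\log_2 8N)$, and can be unbounded if $q>\pi/(2\ln(N/2))$.

### 2.5 A Modification That Restores Convergence

**Proposition 1.** *For plain Adam ($P=I$), every $\kappa$ is safe under drifting noise. The same holds for (1) on every graph if both moment estimates receive $Pg_t$ in place of $g_t$.*

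The failures above are therefore caused by the placement of the filter. The modification costs one more application of $P$ per step and leaves inference unchanged. It is the two-sided update that [1] derives when comparing SEvo with LightGCN.

## 3 The Default Hyperparameters

In this section $\beta=0.99$ and $L=3$, as recommended in [1]. Then $c_0\approx0.254$, so Theorem 2 gives $\kappa_{\rm steady}\approx9.18$ on large complete graphs.

**Proposition 2.** *Among connected unweighted graphs, only the single edge has $\kappa_{\rm exact}=\infty$.*

Failure also occurs on an ordinary loss with an ordinary initialization. Take the two sessions $(1,2)$ and $(3,2)$. Linking consecutive items, as in [1], gives the path $1-2-3$. Fit one score per item to the item frequencies by cross-entropy:

$$f(x)=\ln(e^{x_1}+e^{x_2}+e^{x_3})-\tfrac14(x_1+2x_2+x_3).$$

**Proposition 3.** *Run (1) on this loss from the zero vector, with exact gradients and $\epsilon\le10^{-3}$. Allow any $\lambda\ge0$ and any positive steps with $\eta_t\lambda\le1$. Then the most popular item is ranked strictly last after every step. If $\lambda=0$, the loss increases at every step, and it tends to infinity when $\sum\eta_t=\infty$.*

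No gradient entry vanishes along this run, so the conclusion also holds with the moment correction.

## 4 Related Work

**Smoothed updates** appear in Laplacian smoothing gradient descent [4] and in SEvo [1], the closest earlier work. The convergence theorem of [1] concerns gradient descent. We know of no earlier convergence criterion or counterexample for (1).

**Adam** can fail on convex problems [5]. Dereich and Jentzen [6] introduced the Adam vector field, which is our $\phi$ below. The symmetry theorem of [7] shows, for a class of quadratics, that Adam finds the minimizer exactly when the data are symmetric. This motivates our noise model, and the first half of Proposition 1 is a baseline in the same spirit. Recent work gives a priori bounds [8] and tracking guarantees under a monotonicity assumption on the preconditioned gradient [9]. These analyses do not mix coordinates after normalization. Our averaging lemma uses the Poisson-equation method [10], and our escape lemma is a periodic variant of trap avoidance [11].

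**Stability theory** supplies the Lyapunov functions in Theorems 1 and 2. The link between diagonal dominance and repeated monotone nonlinearities is known in control [12]. The proof of Theorem 2 combines a Persidskii-type function [13] with the positivity condition for Jordan products [14].

**Coordinate relaxation** for nonsymmetric systems in arbitrary order is classically controlled through the entrywise absolute value of the iteration matrix [15]. A spectral norm bound guarantees that condition only at scale $N^{-1/2}$. In the absence of delays, Remark 1 reaches the sharp scale $1/\log N$. Logarithms from triangular truncation are familiar for cyclic sweeps [16]. To handle arbitrary schedules, we borrow the interpolation description of jumps from [17, 18]. Fact 1 below is a case of a result of Güntürk and Thao [19], and we include a proof.

## 5 Conclusion and Future Work

Positive definiteness makes a graph filter safe for gradient descent, but not for Adam. With exact gradients the right condition is diagonal dominance. With noise, safety depends on the conditioning of the loss, and drifting noise shrinks the safe range logarithmically in the embedding size. It remains open to find $\kappa_{\rm steady}$ exactly on general graphs, and to determine how $\kappa_{\rm drift}$ depends on $n$ when $\beta$ is close to one.

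## A Proofs

For strongly convex losses we translate so that the minimizer is $0$ and $f(0)=0$. Put $z_t=P^{-1}x_t$ and $T_t=\eta_1+\dots+\eta_t$. Constants $C$ and implied constants are deterministic and independent of time, but may depend on the problem.

### A.1 Averaging and the Proof of Proposition 1

The lemmas in this subsection hold for any positive definite $P$. Extend $(\omega_t)$ to an i.i.d. sequence indexed by $\mathbb Z$, and let $\mathbb E_t$ denote expectation given $\mathcal F_t=\sigma(\omega_s:s\le t)$. Set $a_k=(1-\beta_1)\beta_1^k$, $b_k=(1-\beta_2)\beta_2^k$, $r=\sqrt{\beta_2}$ and

$$\Psi(y)=\frac{\sum_{k\ge0}a_ky_k}{\sqrt{\epsilon+\sum_{k\ge0}b_ky_k^2}}.$$

In the variable $w=(\sqrt{b_k}y_k)\in\ell^2$, this is a bounded linear functional of $w/\sqrt{\epsilon+|w|^2}$, because $\beta_1^2<\beta_2$. Hence $\Psi$ and its first two derivatives in $w$ are bounded.

For $\theta=(g,\Sigma)$, define entrywise

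$$W_t(\theta)=\Psi\big((g+\Sigma\omega_{t-k})_{k\ge0}\big),\qquad \phi(\theta)=\phi_\Sigma(g)=\mathbb EW_t(\theta).$$

Then $\phi$ is bounded and has a bounded Lipschitz derivative. Its $i$th entry depends on $g$ only through $g_i$, and tends to $\pm1$ as $g_i\to\pm\infty$.

**Lemma 1.** *We have $\phi_\Sigma(g)=Dg$ for a diagonal matrix $D=D(g,\Sigma)$ with entries in $(0,\epsilon^{-1/2}]$.*

*Proof.* Fix $i$ and the $k$th summand of the numerator. Condition on all the noise except $\zeta=(\Sigma\omega_{t-k})_i$. The summand is $a_kh(g_i+\zeta)$, where $h(y)=y/\sqrt{c+b_ky^2}$ and $c\ge\epsilon$. Since $h$ is odd and $\zeta$ is symmetric,

$$\mathbb Eh(g_i+\zeta)=\tfrac12\mathbb E[h(\zeta+g_i)-h(\zeta-g_i)].$$

Now use $h'(y)=c/(c+b_ky^2)^{3/2}\in(0,\epsilon^{-1/2}]$ and $\sum a_k=1$. ∎

Let $\theta_t=(\nabla f(x_{t-1}),\Sigma_t)$ for $t\ge1$ and $\theta_t=0$ for $t\le0$. Put $\eta_0=\eta_1$.

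**Lemma 2.** *The updates $u_t$ are bounded by a constant independent of $x_0$, and*

$$z_t=z_{t-1}-\eta_t\phi(\theta_t)+\xi_t-\xi_{t-1},\qquad \xi=\xi^{\rm m}+\xi^{\rm v}+\xi^{\rm s},\tag{2}$$

*where all three terms start at zero and satisfy the following.*

1. *$\xi^{\rm m}_t=-\sum_{s\le t}\eta_s\Delta_s(\theta_s)$ is a martingale. Here $\Delta_t(\theta)=\sum_{j\ge0}(\mathbb E_t-\mathbb E_{t-1})W_{t+j}(\theta)$ is bounded and Lipschitz in $\theta$, uniformly for bounded $\Sigma$.*
2. *$|\xi^{\rm s}_t|\le C\eta_t$.*
3. *The total variation of $\xi^{\rm v}$ is at most $C$. More precisely,*

$$\sum_{s<t\le s'}|\xi^{\rm v}_t-\xi^{\rm v}_{t-1}|\le C\eta_s+C\sum_{s<t\le s'}\eta_t|\theta_t-\theta_{t-1}|.$$

*Proof.* Bias correction multiplies each entry of $\Psi(g_t,\dots,g_1,0,\dots)$ by a factor between $\sqrt{1-\beta_2^t}$ and $1/(1-\beta_1^t)$. So $u_t$ is bounded, and for $t\ge2$,

$$|\theta_t-\theta_{t-1}|\le C\eta_{t-1}+C\|\Sigma_t-\Sigma_{t-1}\|.\tag{3}$$

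The Lipschitz property of $\Psi$ also gives

$$|u_t-W_t(\theta_t)|\le Cr^t+C\sum_{j\le t}r^{t-j}|\theta_j-\theta_{j-1}|.\tag{4}$$

Let $Y_t(\theta)=\sum_{j\ge1}(\mathbb E_tW_{t+j}(\theta)-\phi(\theta))$. Resampling the noise up to time $t$ changes the argument $w$ of $W_{t+j}$, and its derivative in $\theta$, by $O(r^j)$. Thus $Y_t$ is bounded and Lipschitz. By definition,

$$W_t-\phi=\Delta_t+Y_{t-1}-Y_t.$$

This gives item 1, since $\theta_t$ is $\mathcal F_{t-1}$-measurable.

Equation (2) now holds with $\xi^{\rm s}_t=\eta_tY_t(\theta_t)$ and

$$\xi^{\rm v}_t-\xi^{\rm v}_{t-1}=\eta_t(W_t(\theta_t)-u_t)+\eta_{t-1}Y_{t-1}(\theta_{t-1})-\eta_tY_{t-1}(\theta_t).$$

The last two terms together have norm at most $C(\eta_{t-1}-\eta_t)+C\eta_t|\theta_t-\theta_{t-1}|$. Sum this bound and (4), using monotonicity of the steps. The indices $j\le s$ in (4) contribute $O(\eta_s)$ because the increments of $\theta$ are bounded. With (3), this proves item 3. ∎

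**Lemma 3.** *Let $V\ge0$ have a bounded Lipschitz gradient, vanish only at $0$, and tend to infinity at infinity. Suppose that $\langle\nabla V(x),P\phi_\Sigma(\nabla f(x))\rangle>0$ for all $x\neq0$ and all $\Sigma$ in a compact set containing every $\Sigma_t$. Then $x_t\to0$ almost surely.*

*Proof.* Put $q_t=\langle\nabla V(x_{t-1}),P\phi(\theta_t)\rangle\ge0$. By (2),

$$V(x_t)-V(x_{t-1})=-\eta_tq_t+\langle P\nabla V(x_{t-1}),\xi_t-\xi_{t-1}\rangle+O(\eta_t^2).$$

The middle terms form an almost surely convergent series. For $\xi^{\rm m}$ this is martingale convergence, for $\xi^{\rm v}$ it is absolute convergence, and for $\xi^{\rm s}$ it follows by summation by parts.

Hence $V(x_t)$ converges and $\sum\eta_tq_t<\infty$. The iterates are thus bounded, and $\liminf q_t=0$. By compactness a subsequence tends to $0$, so $V(x_t)\to0$. ∎

**Proof of Proposition 1.** The function $V=\sqrt{1+f}-1$ has bounded gradient and Hessian, because $|\nabla f|^2\le2\kappa\mu f$. For $P=I$, Lemma 1 verifies the remaining hypothesis of Lemma 3. In the modified method, $z_t$ is plain Adam for the loss $f(Pz)$ with noise $P\Sigma_t\omega_t$. ∎

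### A.2 Proof of Theorem 1

**Sufficiency.** Without noise, $\phi$ applies $y\mapsto y/\sqrt{y^2+\epsilon}$ to every entry. This function is odd, increasing and $\epsilon^{-1/2}$-Lipschitz. With $\delta_i=P_{ii}-\sum_{j\ne i}P_{ij}\ge0$, a termwise comparison gives

$$\langle g,P\phi\rangle=\sum_i\delta_ig_i\phi_i+\sum_{i<j}P_{ij}(g_i+g_j)(\phi_i+\phi_j)\ge\sqrt\epsilon\,\langle\phi,P\phi\rangle.$$

The right side is positive for $g\ne0$. Apply Lemma 3 with $V=\sqrt{1+f}-1$.

**Necessity.** Suppose that $\delta_i<0$. Put $s=2e_i-\mathbf1$ and $w=-Ps$, so that $w_i>0$. Choose $y$ with $s_jy_j\ge1$ for all $j$, and with $y_i$ so large that $\langle y,w\rangle>0$. Then

$$H=I-\frac{ww^\top}{|w|^2}+\frac{yy^\top}{\langle y,w\rangle}$$

is positive definite and $Hw=y$. Take $f(x)=\frac12\langle x,Hx\rangle$ and $x_0=Rw$. The implied constants below do not depend on $R$.

Since the updates are bounded, $|g_t-g_{t-k}|=O(k)$. The geometric weights then give, for every coordinate $j$,

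$$\hat m_{t,j}=g_{t,j}+O(1),\qquad\sqrt{\hat v_{t,j}+\epsilon}=|g_{t,j}|+O(1).$$

Suppose that $s_j(Hx_k)_j\ge R/2$ for all $j$ and all $k<t$. Then $u_k=s+O(1/R)$ for $k\le t$, and therefore

$$Hx_t=(R+T_t)y+O(T_t/R).$$

For large $R$ this yields $s_j(Hx_t)_j\ge(R+T_t)/2$. The induction continues for all $t$, and $f(x_t)\to\infty$. ∎

### A.3 Escape from an Unstable Minimizer

Both noisy counterexamples rest on the next lemma.

**Lemma 4.** *Let $f(x)=\frac12\langle x,Hx\rangle$ with $H\succ0$, and put $M=HP$. Suppose that for some diagonal $D_1,\dots,D_m\succeq0$, the matrix $\Theta=e^{-D_mM}\cdots e^{-D_1M}$ has spectral radius greater than one. Let $\eta_t=\eta t^{-\alpha}$ with $1/2<\alpha\le1$. Then there is a drifting noise with deterministic $\Sigma_t$ such that $\mathbb P(x_t\to0)=0$ for every $x_0$. If $m=1$, the noise is steady.*

*Proof.* **Step 1: the noise.** By continuity, assume that every $D_j\succ0$. Let $\omega_t$ be uniform on $\{\pm1\}^N$. For $\Sigma=\operatorname{diag}(\sigma_i)$, the derivative $\phi_\Sigma'(0)$ is diagonal with entries

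$$\sum_ka_k\frac{\epsilon+(1-b_k)\sigma_i^2}{(\epsilon+\sigma_i^2)^{3/2}}.$$

These take every value in $(0,\epsilon^{-1/2})$ as $\sigma_i$ ranges over $(0,\infty)$. For large $h$ we can thus choose diagonal $\Sigma^{(j)}\succ0$ with $\phi'_{\Sigma^{(j)}}(0)=D_j/h$.

Use $\Sigma_t=\Sigma^{(j)}$ when $T_{t-1}\in[(j-1)h,jh)$ modulo $mh$. At a late switching time $t$, the step $\eta_t$ is at most $2/h$ times the sum of $\eta_s^2$ over the preceding phase. Hence this is a drifting noise.

At zero gradient the denominator of $W_t$ is constant, which gives

$$\Delta_t(0,\Sigma_t)=E_t\omega_t,\qquad E_t=\Sigma_t(\Sigma_t^2+\epsilon I)^{-1/2}.\tag{5}$$

**Step 2: one period.** Let $t_k$ be the first time with $T_{t_k}\ge kmh$. Put $Z_k=z_{t_k}$ and $\delta_k=\sqrt{\eta_{t_k}}$. Between $t_k$ and $t_{k+1}$, all steps are of order $\delta_k^2$, and $\theta_t$ has variation $O(1)$.

By Lemma 2, $\xi^{\rm v}$ and $\xi^{\rm s}$ change by $O(\delta_k^2)$ in this period. By Doob's inequality, the maximal change of $\xi^{\rm m}$ is $O(\delta_k)$ in conditional $L^2$.

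Let $F$ be the period map of $\dot z=-\phi_\Sigma(Mz)$, where $\Sigma$ takes each value $\Sigma^{(j)}$ for time $h$. Then $F$ is $C^1$, $F(0)=0$ and $F'(0)=\Theta$. The Euler discretization error is $O(\delta_k^2)$, so Gronwall's inequality gives

$$Z_{k+1}=F(Z_k)+\zeta_k,\qquad\mathbb E_{t_k}|\zeta_k|\le C\delta_k.\tag{6}$$

**Step 3: an expanding cone.** Choose $\nu>1$ below the spectral radius of $\Theta$ and different from the modulus of every eigenvalue. Split $w=w_++w_-$ according to the eigenvalues of modulus above and below $\nu$. In adapted norms, for some $\gamma>0$,

$$|\Theta w_+|_+\ge(\nu+\gamma)|w_+|_+,\qquad|\Theta w_-|_-\le(\nu-\gamma)|w_-|_-.$$

Put $Q(w)=|w_+|_+-|w_-|_-$. On a small ball $\mathcal B$ around $0$, we have $Q(F(z)-F(z'))\ge\nu Q(z-z')$.

Continue the run from time $t_k$ in two conditionally independent copies. Let $A_k$ be the event that $Z_j\in\mathcal B$ for all $j>k$. If it occurs in both copies, then $Q(Z_j-Z'_j)$ is bounded, and iterating (6) gives

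$$Q(Z_{k+1}-Z'_{k+1})\le C\sum_{j>k}\nu^{k-j}(|\zeta_j|+|\zeta'_j|).\tag{7}$$

Given both copies up to $t_{k+1}$, Markov's inequality bounds the right side by $R\delta_k$ with probability at least $1/2$, for a fixed constant $R$.

**Step 4: the copies separate.** Condition on $\mathcal F_{t_k}$, along a history with $Z_k\to0$. During the next period, Gronwall's inequality bounds the maximal sizes of both copies by $O(|Z_k|+\delta_k)=o(1)$ in $L^2$. It bounds their maximal difference by $O(\delta_k)$ in $L^2$.

In the recursion for the difference, we may therefore linearize $\phi$ at zero and replace $\Delta_t(\theta_t)$ by (5). Each change has accumulated error $o(\delta_k)$ in probability, the second by Doob's inequality. Consequently,

$$Z_{k+1}-Z'_{k+1}=-\sum_{t_k<t\le t_{k+1}}\eta_t\Phi_tE_t(\omega_t-\omega'_t)+o_{\mathbb P}(\delta_k),$$

where $\Phi_t$ is the ordered product of $I-\eta_s\phi'_{\Sigma_s}(0)M$ over $t<s\le t_{k+1}$.

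For large $k$, the deterministic matrices $\Phi_tE_t$ and their inverses are uniformly bounded. The sum has independent terms of size $O(\delta_k^2)$ and covariance comparable to $\delta_k^2I$. By Lindeberg's theorem, the laws of $(Z_{k+1}-Z'_{k+1})/\delta_k$ are tight and all their limits are nondegenerate Gaussians. The set $\{Q>R\}$ is open and nonempty. So the left side of (7) exceeds $R\delta_k$ with probability bounded away from zero.

With Step 3, this gives $\limsup_k\mathbb P(A_k\mid\mathcal F_{t_k})^2<1$ on $\{Z_k\to0\}$. However, the events $A_k$ increase and their union contains $\{Z_k\to0\}$. By Lévy's zero-one law, $\mathbb P(A_k\mid\mathcal F_{t_k})\to1$ almost surely on that union. Hence $\mathbb P(Z_k\to0)=0$. ∎

### A.4 Proof of Theorem 2

**Lower bound.** Let $\phi_i$ be the $i$th entry of $\phi_\Sigma$, and put

$$V(x)=\sum_i\int_0^{\partial_if(x)}\phi_i(y)\,dy.$$

This function vanishes only at $0$ and tends to infinity at infinity. Its gradient is $Hw$, where $H=\nabla^2f(x)$ and $w=\phi_\Sigma(\nabla f(x))$, so it is bounded and Lipschitz.

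With $\bar\mu=\mu(1+\kappa)/2$, we have $\|H-\bar\mu I\|\le\rho\bar\mu$. Thus the angle between $w$ and $Hw$ is at most $\arcsin\rho$. Likewise, the angle between $w$ and $Pw$ is at most $\arcsin\frac{1-p}{1+p}$. Their sum is below $\pi/2$ when $\rho<2\sqrt p/(1+p)$. Then $\langle Hw,Pw\rangle>0$ for $x\neq0$, and Lemma 3 applies. This is the stated bound on $\kappa$.

**Upper bounds.** Let $u\ne0$ be supported on a set $S$ of coordinates. Put $y=Pu$, and let $y_S$ be $y$ with its entries outside $S$ set to zero. We claim that

$$\rho_{\rm steady}\le|y_S|/|y|.\tag{8}$$

Take $\rho<1$ above this ratio. For small $\delta>0$, the vector $-y_S-\delta u$ has norm at most $\rho|y|$. A multiple of a reflection therefore gives a symmetric $X$ with $\|X\|\le\rho$ and $Xy=-y_S-\delta u$. For $H=I+X$ and $D_1=\operatorname{diag}(\mathbf1_S)$, we get $D_1HPu=-\delta u$. Lemma 4 with $m=1$ proves (8).

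Taking $S=\{i\}$ gives $\rho_{\rm steady}\le(1+\tau_i^2)^{-1/2}<1$.

On the complete graph, $P=pI+(1-p)\mathbf1\mathbf1^\top/n$ and $p\to c_0$. In one column, take $u=\mathbf1_S$ with $|S|/n\to c_0/(1+c_0)$. The entries of $y$ in that column tend to $2c_0/(1+c_0)$ on $S$, and to $c_0(1-c_0)/(1+c_0)$ elsewhere. The ratio in (8) tends to $2\sqrt{c_0}/(1+c_0)$, which matches the lower bound. ∎

### A.5 Proof of Theorem 3(a)

We measure the whole trajectory in a norm that counts its jumps at every scale. Lipschitz maps act on this norm without any loss in dimension, and arbitrary coordinate step sizes cost only a logarithm.

For a finite path $w=(w_0,w_1,\dots)$, set $w_{-1}=0$ and define

$$[w]_\infty=\max_t|w_t|,\qquad[w]_1=\sum_{t\ge0}|w_t-w_{t-1}|,\qquad[w]_2^2=\max_{-1\le t_0<t_1<\cdots}\sum_j|w_{t_j}-w_{t_{j-1}}|^2.$$

Both $[w]_\infty$ and $[w]_2$ are at most $[w]_1$. For $s>0$, define the norm

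$$K(s,w)=\min_{w=w'+w''}\big(s^{-1}[w']_\infty+s[w'']_1\big).$$

**Lemma 5.**

1. *$K(s,w)\le2[w]_2$. If $w$ is a martingale starting at $0$, then $\mathbb EK(s,w)\le2(\mathbb E|w_{\rm last}|^2)^{1/2}$.*
2. *If $G$ is $\rho$-Lipschitz and $G(0)=0$, then $K(s,G(w))\le\rho K(s,w)$.*
3. *If $w$ has $k$ increments of size at least $\ell$ over nonoverlapping intervals, then $K(k^{-1/2},w)\ge\ell\sqrt k/4$.*

*Proof.* For item 1, let $w''$ stay constant until it differs from $w$ by more than $\ell$, and reset it to $w$ at each such time. Then $[w-w'']_\infty\le\ell$, and $[w'']_1$ is at most $1/\ell$ times the sum of the squared jumps. That sum is at most $[w]_2^2$. For a martingale its expectation is at most $\mathbb E|w_{\rm last}|^2$, by orthogonality of increments between stopping times. Optimize over $\ell$.

For item 2, split $G(w)=(G(w)-G(w''))+G(w'')$. For item 3, every splitting has either $[w']_\infty\ge\ell/4$ or $[w'']_1\ge k\ell/2$. ∎

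A linear operator $\mathcal T$ on $\mathbb R^N$-valued paths is a matrix of operators $\mathcal T_{ki}$ on scalar paths. We say that it has *gain* $\Gamma$ if there is a matrix $(\Gamma_{ki})$ of spectral norm at most $\Gamma$ such that $\Gamma_{ki}$ bounds the operator norm of $\mathcal T_{ki}$ for both $[\cdot]_\infty$ and $[\cdot]_1$.

**Lemma 6.** *If $\mathcal T$ has gain $\Gamma$ and $J=\lceil\frac12\log_2N\rceil$, then*

$$K(s,\mathcal Tw)\le34\,\Gamma\sum_{|j|\le J}K(2^js,w).$$

*Proof.* In this proof, $w^{(i)}$ denotes a coordinate path. Minkowski's inequality gives $\sum_i[w^{(i)}]_1^2\le[w]_1^2$. Together with Cauchy–Schwarz, coordinatewise estimates yield

$$[\mathcal Tw]_\infty\le\Gamma\sqrt N[w]_\infty,\qquad[\mathcal Tw]_1\le\Gamma\sqrt N[w]_1.\tag{9}$$

**Step 1: a dimension-free estimate.** We claim that

$$[\mathcal Tw]_2\le6\Gamma\sqrt{[w]_\infty[w]_1}.\tag{10}$$

Let $a=[w]_\infty>0$ and $b=[w]_1$. Group the times $t$ by the integer part of $a^{-1}\sum_{s\le t}|w_s-w_{s-1}|$. This gives at most $2b/a$ intervals $I_l$, each with $[w\mathbf1_{I_l}]_1\le3a$. Put $b_{li}=[w^{(i)}\mathbf1_{I_l}]_1$. Then $\sum_{l,i}b_{li}^2\le18ab$.

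Fix $k$, $i$ and times $t_0<t_1<\cdots$. For $b_{li}>0$, let $h_l=w^{(i)}\mathbf1_{I_l}/b_{li}$. Let $X_{jl}$ be the increment of $\mathcal T_{ki}h_l$ from $t_{j-1}$ to $t_j$.

Since $[h_l]_1=1$, we have $\sum_j|X_{jl}|\le\Gamma_{ki}$. The $h_l$ have disjoint supports, so $[\sum_l\pm h_l]_\infty\le1$ for all choices of signs. This gives $\sum_l|X_{jl}|\le2\Gamma_{ki}$. By the Schur test, $\|X\|\le\sqrt2\,\Gamma_{ki}$, and therefore

$$[\mathcal T_{ki}w^{(i)}]_2\le\sqrt2\,\Gamma_{ki}\Big(\sum_lb_{li}^2\Big)^{1/2}.$$

Summing over $i$ and taking the Euclidean norm over $k$ proves (10).

**Step 2: summing over scales.** Put $s_j=2^js$ and $K_j=K(s_j,w)$, and let $w=w'_j+w''_j$ attain $K_j$. Write

$$w=w'_{-J}+\sum_{j=-J+1}^J\pi_j+w''_J,\qquad\pi_j=w'_j-w'_{j-1}=w''_{j-1}-w''_j.$$

By (9) and $2^J\ge\sqrt N$, the two outer terms contribute at most $\Gamma K_{-J}$ and $\Gamma K_J$ to $K(s,\mathcal Tw)$. The remaining terms satisfy

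$$[\pi_j]_\infty\le s_j(K_j+K_{j-1}),\qquad[\pi_j]_1\le2s_j^{-1}(K_j+K_{j-1}).$$

By (10) and Lemma 5, $K(s,\mathcal T\pi_j)\le17\Gamma(K_j+K_{j-1})$. Adding these bounds proves the lemma. ∎

To bound the gain associated with the filter, we use a known fact about projections.

**Fact 1** (see [19]). *For a finite family of orthogonal projections in a Euclidean space, every finite sequence $y_t=\Pi_{i_t}y_{t-1}$ satisfies*

$$\Big(\sum_{t\ge1}|y_t-y_{t-1}|\Big)^2\le C\sum_{t\ge1}|y_t-y_{t-1}|^2\le C|y_0|^2,$$

*where $C$ depends only on the family.*

*Proof.* The sum of squared steps equals the drop in $|y|^2$, which gives the second inequality. For the first, induct on the number of distinct projections used. The case of none is trivial.

Subtract the component in their common fixed space. Cut the sequence into shortest rounds that use all of them, followed by an incomplete round. Apply the induction hypothesis to all but the last step of a round. It shows that the round's length $\ell$ satisfies $\ell^2\le C\mathcal D$, where $\mathcal D$ is its drop in $|y|^2$.

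The starting point $y$ of a complete round lies within $\ell$ of the range of every projection used, so $|y|\le C\ell$. Hence $|y|^2\le C\mathcal D$, and the norms decay geometrically from round to round. The total length is thus at most $C|y_0|$. Finally, $|y_0|^2$ is at most $C$ times the drop in the first round. ∎

**Lemma 7.** *Let $\Lambda_t$ be diagonal with entries in $[0,1/n]$. Define $y=\mathcal Tw$ by*

$$y_0=0,\qquad y_t=y_{t-1}-\Lambda_t(Py_{t-1}-w_{t-1}).$$

*Then $\mathcal T$ has a gain $\Gamma$ depending only on the $n\times n$ filter. If $c_0>1/2$, it has gain $1/(2c_0-1)$.*

*Proof.* The columns evolve separately, so take $d=1$. Every path is a sum of step functions whose sizes add up to $[w]_1$. It therefore suffices to check $[\cdot]_1$ bounds on step inputs.

The matrices $\Pi_i=I-e_ie_i^\top P/P_{ii}$ are orthogonal projections for the inner product $\langle\cdot,P\cdot\rangle$. The matrix $I-\Lambda_tP$ is a convex combination of $I$ and the $\Pi_i$, with weight $(\Lambda_t)_{ii}P_{ii}$ on $\Pi_i$. Thus a trajectory with zero input is the expectation of a trajectory of independently chosen projections. By Fact 1, its length is at most $C$ times its initial norm, uniformly in $(\Lambda_t)$.

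For a step input of value $v$, the path $y-P^{-1}v$ is such a trajectory after the step. Hence $[y]_1\le C[w]_1$.

Next, fix $t$ and a unit vector $v_t$, and define $v_{s-1}=(I-\Lambda_sP)v_s$ backwards in time. Telescoping gives

$$\langle v_t,Py_t\rangle=\sum_{s=1}^t\langle v_s-v_{s-1},w_{s-1}\rangle\le C[w]_\infty,$$

by the same length bound. Hence $[y]_\infty\le C[w]_\infty$, and $\Gamma=nC$ is a gain.

Now let $c_0>1/2$. Write $P=c_0I+P_1$, where $P_1$ is entrywise nonnegative and $\|P_1\|\le1-c_0$. Let $\mathcal A$ be the coordinatewise averaging operator

$$(\mathcal Aw)_0=0,\qquad(\mathcal Aw)_t=(I-c_0\Lambda_t)(\mathcal Aw)_{t-1}+c_0\Lambda_tw_{t-1}.$$

Each coordinate of $\mathcal A$ is a contraction for $[\cdot]_\infty$. It maps a unit step to a monotone path in $[0,1]$, so it is also a contraction for $[\cdot]_1$.

Since $y=c_0^{-1}\mathcal A(w-P_1y)$, the Neumann series bounds the norms of the entries of $\mathcal T$ by the entries of $\sum_{k\ge0}P_1^k/c_0^{k+1}$. This matrix has norm at most $1/(2c_0-1)$. ∎

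**Completing the proof.** Suppose that $\rho\Gamma'<1$, where $\Gamma'=34\Gamma\log_2(8N)$. Write $\nabla f(x)=\bar\mu(x-G(x))$, so that $G$ is $\rho$-Lipschitz and $G(0)=0$. By Lemma 1, equation (2) becomes

$$z_t=z_{t-1}-\Lambda_t\big(Pz_{t-1}-G(Pz_{t-1})\big)+\xi_t-\xi_{t-1},$$

with diagonal $0\preceq\Lambda_t\preceq\bar\mu\eta_t\epsilon^{-1/2}I$. After a deterministic time, all entries of $\Lambda_t$ are at most $1/n$. Relabel that time as $0$, and put $\tilde\xi_t=z_0+\xi_t-\xi_0$. On every sample path,

$$z=\tilde\xi+\mathcal T\big(G(Pz)-P\tilde\xi\big).$$

On a finite horizon, define $\mathcal N(w)=\sup_s\mathbb EK(s,w)$. Lemmas 2 and 5 give $\mathcal N(\tilde\xi)\le C$ independently of the horizon. Here we use $[\xi^{\rm s}]_2^2\le4\sum_t|\xi^{\rm s}_t|^2\le C$.

Lemmas 6 and 7 hold pathwise, so the randomness of $\mathcal T$ causes no difficulty. Since $2J+1\le\log_2(8N)$ and $\|P\|=1$,

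$$\mathcal N(z)\le(1+\Gamma')\mathcal N(\tilde\xi)+\rho\Gamma'\mathcal N(z).$$

The updates are bounded, so $\mathcal N(z)$ is finite. Therefore $\mathcal N(z)\le C$, again independently of the horizon.

By Lemma 5 and Markov's inequality, the infinite trajectory has $k$ nonoverlapping increments of size at least $\ell$ with probability at most $4C/(\ell\sqrt k)$. Letting $k\to\infty$ for each rational $\ell>0$ shows that $z_t$ is almost surely Cauchy.

Since $\xi_t$ also converges, so does $\sum\eta_t\phi(\theta_t)$. If a partial derivative of $f$ were nonzero at $\lim x_t$, the corresponding entry of $\phi(\theta_t)$ would eventually have a fixed sign and stay away from zero. This contradicts $\sum\eta_t=\infty$. Hence $x_t\to0$. ∎

The convergence claim of Remark 1 is the same argument with the fixed point of $G$ at the origin, $P=I$, $c_0=1$ and no noise. There $\mathcal T=\mathcal A$ has gain one for all diagonal $0\preceq\Lambda_t\preceq I$.

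### A.6 Proof of Theorem 3(b)

Number the coordinates of the chosen nodes $1,\dots,m$, where $m=kd$. The vectors $Pe_1,\dots,Pe_m$ have disjoint supports. Thus $Pe_i=P_{ii}(e_i+q_i)$, where the $2m$ vectors $e_i,q_i$ are mutually orthogonal and $|q_i|\ge\tau$.

Let $B$ be the strictly lower triangular $m\times m$ matrix with $B_{ij}=1/(\pi(i-j))$ for $i>j$. Hilbert's inequality [20] states that the matrix with off-diagonal entries $1/(i-j)$ and zero diagonal has norm at most $\pi$. Hence $\|B^\top-B\|\le1$. Define

$$X=\tau\sum_{i,j\le m}(B^\top-B)_{ij}\frac{e_iq_j^\top}{|q_j|^2},\qquad H=I+\rho(X+X^\top).$$

The matrix $X$ is a contraction between two orthogonal subspaces, so $\|H-I\|\le\rho$. With $\gamma=\rho\tau$, the leading $m\times m$ block of $M=HP$ is

$$(I-\gamma B+\gamma B^\top)\operatorname{diag}(P_{11},\dots,P_{mm}).$$

Take $D_j=Re_je_j^\top$. As $R\to\infty$, the matrix $e^{-D_jM}$ tends to $I-e_je_j^\top M/M_{jj}$. The ordered product of these limits preserves the span of $e_1,\dots,e_m$. On that span, in the variables $P_{jj}z_j$, it is the Gauss–Seidel matrix

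$$\Theta_\infty=-(I-\gamma B)^{-1}\gamma B^\top.$$

The Perron root of $\gamma(B+\vartheta B^\top)$ is continuous in $\vartheta\in[0,1]$ and equals $0$ at $\vartheta=0$. At $\vartheta=1$, testing with the all-ones vector bounds it below by

$$\frac{2\gamma}{\pi m}\sum_{j=1}^{m-1}\frac{m-j}j=\frac{2\gamma}\pi\sum_{j=2}^m\frac1j\ge\frac{2\gamma}\pi\ln\frac m2>1.$$

So for some $\vartheta\in(0,1)$ there is $v\ne0$ with $\gamma(B+\vartheta B^\top)v=v$. Then $\Theta_\infty v=-v/\vartheta$. By continuity of the spectral radius, Lemma 4 applies for large $R$. ∎

Cyclic sweeps with $G=\gamma(B-B^\top)$ give the divergence claim of Remark 1.

### A.7 Proofs of Propositions 2 and 3

Here $(c_0,c_1,c_2,c_3)\approx(0.2538,0.2512,0.2487,0.2462)$. On any invariant subspace where $\tilde A^2=I$,

$$P=(I+\beta\tilde A)/(1+\beta).\tag{11}$$

**Proof of Proposition 2.** By (11), the filter of the single edge is diagonally dominant. In any other connected graph, take a node $i$ of maximum degree $\Delta\ge2$. Let $\ell\in[0,1]$ be the fraction of its neighbors that are leaves.

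Writing $d_j$ for the degrees, we have $\sum_jP_{ij}\sqrt{d_j/\Delta}=1$. Each leaf neighbor has $P_{ij}\ge c_1/\sqrt\Delta$. Therefore

$$\sum_jP_{ij}\ge1+c_1\ell(\sqrt\Delta-1)\ge1+0.1\ell.$$

Next, $(\tilde A^l)_{ii}$ is the probability that a simple random walk from $i$ is at $i$ at time $l$. If the first step goes to a non-leaf $j$, the return probabilities at times two and three sum to at most

$$\frac1{d_j}+\frac{d_j-1}{2d_j}\le\frac34.$$

For a leaf the sum is one. Thus $2P_{ii}\le2c_0+c_2(3+\ell)/2<0.89+0.13\ell$, which is below the row sum. The filter is not diagonally dominant, and Theorem 1 applies. ∎

**Proof of Proposition 3.** By symmetry, items 1 and 3 always have equal scores, so (11) applies. Let $\delta$ be the score of item 2 minus that of item 1. Then

$$f=\ln(2+e^\delta)-\frac\delta2,\qquad\nabla f=\gamma\,(1,-2,1),\qquad\gamma=\frac1{2+e^\delta}-\frac14.$$

As long as $\delta\le0$, we have $1/12\le\gamma<1/4$. The moment estimates of the first coordinate then satisfy $\hat m\ge1/12$ and $1/144\le\hat v\le1/16$. Hence $u_t=(a,-b,a)$, where

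$$a=\frac{\hat m}{\sqrt{\hat v+\epsilon}}\ge0.33,\qquad b=\frac{\hat m}{\sqrt{\hat v+\epsilon/4}}\le1.1a.$$

By (11),

$$1.99\big((Pu_t)_2-(Pu_t)_1\big)=(\sqrt2\beta-1)a-(1-\beta/\sqrt2)b\ge0.4a-0.3b>0.02.$$

By induction from $\delta_0=0$,

$$\delta_t\le(1-\eta_t\lambda)\delta_{t-1}-0.01\eta_t<0.$$

On $\delta\le0$, the loss is strictly decreasing in $\delta$ and tends to infinity as $\delta\to-\infty$. All the claims follow. ∎

## B Limitations

The results are worst-case statements and do not contradict the empirical gains reported in [1]. We ran no experiments. The theorems assume strong convexity, bounded symmetric noise, vanishing steps and no weight decay. Only Proposition 3 covers weight decay and constant steps. The constants in Theorem 3 are not optimized, and for $\beta=0.99$ our constant $\Gamma$ depends on the graph.
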